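# How Far Can Generalized Fitted Q-Iteration Be Improved? Sharp Efficiency Bounds with Clustered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much room for improvement is left by generalized fitted Q-iteration (GFQI), which is known to be optimal among estimating equations that weight temporal difference errors. For finite clustered Markov decision processes with a linear optimal Q-function, we derive the local minimax bound over all estimators and attain it. Suppose the $M$ subjects of a cluster share shocks that explain at most a fraction $\rho\le (M-2)/(2M-2)$ of the variance of any outcome. We prove that (i) no estimator improves on the asymptotic variance of GFQI by more than a factor $1+(M-1)\rho^2$, whatever the features, dynamics and discount factor, and (ii) this constant is exact. We also find the exact constants for larger $\rho$, for a method that ignores correlations, and for competitors that exploit the shock structure.

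**Key Words:** Reinforcement learning, clustered data, efficiency bound, generalized estimating equations.

## 1 Introduction

In many applications of reinforcement learning (RL), subjects come in groups that experience the same unrecorded events. Medical interns at one hospital are an example. For such data, Hu, Wang, Wu and Shi (2025) introduced clustered Markov decision processes (MDPs) and the GFQI algorithm. They showed that GFQI, given the correct covariance, has the smallest asymptotic variance among estimators that weight the temporal difference (TD) errors of a cluster.

A clustered MDP implies much more than the unbiasedness of TD errors. The *entire law* of a subject's reward and next state is free of the other subjects' states and actions. One subject's next state can therefore serve as a control variate for another subject's TD error. This raises two questions. Can such information beat GFQI? If so, by how much?

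We answer both exactly. Our contributions are as follows.

1. **Methodologically**, we augment GFQI with cross-subject control variates. The resulting estimator attains the local minimax bound of the clustered model (Theorem 1).

2. **Theoretically**, we compute the largest possible ratio of the variance of GFQI to this bound (Theorem 2). Shocks of strength $\rho$ can inflate variances by $1+(M-1)\rho$, yet the ratio is only $1+(M-1)\rho^2$ up to a threshold below $\rho=1/2$. Beyond the threshold, the worst case of GFQI equals that of ignoring the correlations. Knowing or even recording the shocks allows a factor of at most $\{1+(M-1)\rho^2\}/(1-\rho)$, which is exact for $M\ge3$ (Theorem 3).

3. **By example**, we show that the loss can be the whole benefit of large clusters. For $\rho$ below the threshold and $N$ cluster transitions, GFQI with the true covariance can have variance above $\rho^2/N$ when $1/(NM)$ is attainable. The gap carries over to the regret (Proposition 1).

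All results concern first-order asymptotics on finite spaces, with $M$ fixed but arbitrary. The constants do not depend on the sizes of the spaces.

## 2 Related works

### 2.1 Generalized Estimating Equations

Generalized estimating equations (GEE; Liang and Zeger, 1986) with the true covariance are efficient when only a conditional mean is modeled (Chamberlain, 1987; see Cheng et al., 2014, for partially linear models). Their validity requires this mean to be free of the other subjects' covariates (Pepe and Anderson, 1994).

The idea that further restrictions supply control variates is classical. It appears in seemingly unrelated regressions (Zellner, 1962) and in estimation with known or equal marginals (Bickel et al., 1991; Peng and Schick, 2005). Theorem 1 applies this projection idea to clustered MDPs.

The closest quantitative results compare ordinary and generalized least squares. The worst case is governed by the Kantorovich inequality (Watson, 1955). For exchangeable errors, the ratio is an explicit function of the intraclass correlations of the error and the covariate (Scott and Holt, 1982; Mancl and Leroux, 1996). That function is $k$ in (4) below.

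Our comparison starts where these end: it is between the *optimal* GEE and *all* estimators. We impose no form on the covariance, and we derive the covariate correlation from the dynamics.

### 2.2 Reinforcement Learning

Two lines of work are closest to ours.

1. ***Efficiency with independent trajectories.*** Ueno et al. (2011) identified the optimal TD estimating equation. Efficiency bounds are available for tabular optimal Q-functions (Li et al., 2023), restricted Q-function models (Kallus and Uehara, 2020; van der Laan et al., 2025), linear MDPs (Xie et al., 2023) and optimal values (Lu et al., 2026). The cross-subject information studied here is absent from those settings.

2. ***Clustered trajectories.*** Hu et al. (2025) established optimality within their class of estimating equations. Our results are consistent with theirs and measure the distance from that class to the information bound. We know of no earlier bound on this distance.

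## 3 Clustered Markov Decision Processes

Write $X=(S,A)$ for a state-action pair and $Y=(R,S')$ for the ensuing reward and next state. Both take finitely many values. Boldface collects the $M\ge2$ subjects of a cluster, as in $\mathbf X=(X_1,\dots,X_M)$.

A *clustered MDP* is a kernel $q(\mathbf y\mid\mathbf x)$ whose $j$th marginal is $P(\cdot\mid x_j)$, for a single kernel $P$. Actions are drawn independently across subjects from a fixed behavior policy $\pi_b(a\mid s)$. We observe $n$ independent clusters for $T$ steps each, and $N=nT\to\infty$. The initial law is a separate parameter. Under the true model it is the stationary law $\boldsymbol\mu$ of $\mathbf X$, with one-subject marginal $\mu$.

Fix $\gamma\in(0,1)$ and features $\phi(x)\in\mathbb R^d$. The statistical model $\mathcal P$ consists of all clustered MDPs whose optimal Q-function has the form $Q^*=\phi^\top\beta^*$. Let $\pi^*$ be the optimal policy, and define
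$$
\delta(x,y;\beta)=r+\gamma\max_{a'}\phi(s',a')^\top\beta-\phi(x)^\top\beta,\qquad
\phi^*(x)=\phi(x)-\gamma\,\mathbb E[\phi(S',\pi^*(S'))\mid X=x].
$$
We abbreviate $\delta=\delta(\cdot\,;\beta^*)$ and $\sigma^2(x)=\mathbb E[\delta^2\mid X=x]$.

In the illustration and the simulations of Hu et al. (2025), dependence comes from common random effects that are redrawn at each step. We use a nonparametric version of this mechanism. We say that $q$ has *shared shocks* if
$$
q(\mathbf y\mid\mathbf x)=\sum_e\nu(e)\prod_{j=1}^M P_e(y_j\mid x_j)
$$
for a law $\nu$ on a finite set and kernels $P_e$. The shocks have *strength at most $\rho$* if
$$
\operatorname{Var}_{e\sim\nu}\Big(\sum_yP_e(y\mid x)f(y)\Big)\le\rho\operatorname{Var}(f(Y)\mid X=x)\quad\text{for all }x\text{ and }f.\tag{1}
$$
Thus $\rho$ bounds the intraclass correlation of every function of the outcome.

## 4 Augmented Generalized Fitted Q-iteration

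We describe three estimators in a common language. An *array* is a collection $u=(u_j(\mathbf x,y))_{j\le M}$ with $\sum_yP(y\mid x_j)u_j(\mathbf x,y)=0$. Define
$$
u_+=\sum_ju_j(\mathbf X,Y_j),\qquad (\Pi u)(x,y)=\frac1M\sum_j\mathbb E[u_j(\mathbf X,y)\mid X_j=x].
$$
The map $\Pi$ averages out the other subjects' states and actions.

For each estimator below, the first-order error in $v^\top\beta^*$ is $(NM)^{-1}\sum u_+$, summed over the $N$ cluster transitions, where $u$ is feasible for the program
$$
\text{minimize }\ M^{-1}\mathbb E u_+^2\quad\text{subject to}\quad \Pi u=w(x)\,\delta(x,y)\ \text{ for some } w \text{ with }\ \mathbb E[w(X)\phi^*(X)]=v.\tag{2}
$$
All asymptotic covariances refer to $\sqrt{NM}(\widehat\beta-\beta^*)$.

**Algorithm I (AGTD).** The adapted generalized TD method of Hu et al. (2025) ignores correlations and weights each TD error by $\phi^*/\sigma^2$. Its array is $u_j=v^\top J^{-1}\phi^*(x_j)\delta(x_j,y)/\sigma^2(x_j)$, where $J=\mathbb E[\phi^*\phi^{*\top}/\sigma^2]$. Denote its covariance by $\Sigma_A$.

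**Algorithm II (GFQI).** Let $V(\mathbf X)$ be the true conditional covariance of the cluster's TD errors, and let $\boldsymbol\phi^*=[\phi^*(X_1),\dots,\phi^*(X_M)]$. GFQI uses the weights $\boldsymbol\phi^*V^{-1}$ and has covariance
$$
\Sigma_G=M\,\big(\mathbb E[\boldsymbol\phi^*V^{-1}\boldsymbol\phi^{*\top}]\big)^{-1}.
$$
By the Cauchy–Schwarz inequality, $v^\top\Sigma_Gv$ is the minimum of (2) over arrays of the form $u_j=w_j(\mathbf x)\delta(x_j,y)$. We always grant GFQI the true $V$.

**Algorithm III (Augmented GFQI).** Now solve (2) over all arrays. Lemma 1 in the Appendix shows that the solution is linear in $v$, so the minimum has the form $v^\top\Sigma_*v$. Stack the solutions for the $d$ coordinate vectors and write the result as $w\delta+c$, with $\Pi c=0$. The estimator has three steps.

1. Compute the pooled empirical kernel $\widehat P$, and a minimizer $\widetilde\beta$ of $\max_x|\sum_y\widehat P(y\mid x)\delta(x,y;\beta)|$.
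2. Solve (2) using $\widetilde\beta$ and empirical frequencies, obtaining $\widehat w$ and $\widehat c$.
3. Return
$$
\widehat\beta=\widetilde\beta+\frac1{NM}\sum_{(\mathbf X,\mathbf Y)}\sum_j\Big[\widehat w(X_j)\delta(X_j,Y_j;\widetilde\beta)+\widehat c_j(\mathbf X,Y_j)-\sum_y\widehat P(y\mid X_j)\widehat c_j(\mathbf X,y)\Big].\tag{3}
$$

Step 2 treats each configuration $\mathbf x$ separately. For large $M$, Algorithm III is therefore a benchmark rather than a practical procedure.

## 5 Statistical Properties

Assumptions 1–3 are stated in the Appendix. In brief:

- Assumption 1 asks for a linear $Q^*$, a unique optimal policy and nondegenerate TD errors.
- Assumption 2 asks for stationary ergodic data with individually randomized actions.
- Assumption 3 asks for shared shocks of strength at most $\rho\in(0,1)$.

Let $C_t$ be the $M\times M$ matrix with unit diagonal and off-diagonal entries $t$. Define
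$$
\lambda(t)=\frac{\operatorname{tr}(C_\rho C_t)}M=1+(M-1)\rho t,\qquad
\omega(t)=\frac{\operatorname{tr}(C_\rho^{-1}C_t)}M=\frac{1+(M-2)\rho-(M-1)\rho t}{(1-\rho)\{1+(M-1)\rho\}},
$$
$$
k(t)=\lambda(t)\omega(t)=1+\frac{(M-1)\rho^2(1-t)\{1+(M-1)t\}}{(1-\rho)\{1+(M-1)\rho\}}.\tag{4}
$$
The concave quadratic $k$ is maximized at $\tau_M=(M-2)/(2M-2)$. Set $\kappa_A=k(\tau_M)$ and $\kappa_G=k(\min\{\rho,\tau_M\})$. Table 1 lists these constants together with a third one, $\kappa_S$.

| Method | Competitor | Largest possible variance ratio |
|---|---|---|
| AGTD | any estimator in the model $\mathcal P$ | $\kappa_A=1+\dfrac{M^2\rho^2}{4(1-\rho)\{1+(M-1)\rho\}}$ |
| GFQI | any estimator in the model $\mathcal P$ | $\kappa_G=1+(M-1)\rho^2$ if $\rho\le\tau_M$, and $\kappa_G=\kappa_A$ otherwise |
| GFQI | any estimator exploiting shared shocks ($M\ge3$) | $\kappa_S=\dfrac{1+(M-1)\rho^2}{1-\rho}$ |

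*Table 1: The three sharp constants.*

### 5.1 The efficiency bound

A *local alternative* is a sequence $q_N\in\mathcal P$ with the same support as $q$, the same initial law, and $q_N-q=O(N^{-1/2})$. An estimator is *regular with covariance $\Sigma$* if $\sqrt{NM}\{\widehat\beta-\beta^*(q_N)\}\Rightarrow\mathcal N(0,\Sigma)$ under every local alternative.

**Theorem 1.** *Suppose Assumptions 1–3 hold.*

1. ***Lower bound:*** *There is a smooth finite-dimensional family $\{q_h\}\subset\mathcal P$ with $q_0=q$ such that, for every estimator and every positive semidefinite matrix $G$,*
$$
\sup_{I\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in I}\ NM\,\mathbb E\big[(\widehat\beta-\beta^*)^\top G(\widehat\beta-\beta^*)\big]\ \ge\ \operatorname{tr}(G\Sigma_*).\tag{5}
$$
*Here $\mathbb E$ and $\beta^*$ are those of $q_{h/\sqrt{NM}}$.*

2. ***Attainment:*** *Algorithm III is regular with covariance $\Sigma_*$.*

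### 5.2 The exact room for improvement

The next theorem is our main result.

**Theorem 2.** *Fix $M\ge2$ and $\rho\in(0,1)$.*

1. ***Limit on improvement:*** *Under Assumptions 1–3,*
$$
\Sigma_*\preceq\Sigma_G\preceq\kappa_G\Sigma_*\qquad\text{and}\qquad\Sigma_G\preceq\Sigma_A\preceq\kappa_A\Sigma_*.
$$

2. ***Sharpness:*** *Over all instances satisfying these assumptions,*
$$
\sup\frac{\operatorname{tr}\Sigma_G}{\operatorname{tr}\Sigma_*}=\kappa_G\qquad\text{and}\qquad\sup\frac{\operatorname{tr}\Sigma_A}{\operatorname{tr}\Sigma_*}=\kappa_A.
$$
*For every $\gamma$, both suprema are approached with $d=2$, a linear mean reward and a feature span closed under the Bellman operator.*

The square in $\kappa_G$ has a dynamic origin. Cross-subject control variates can remove the part of a shock's effect that varies with the composition of the cluster. That composition was itself produced by earlier shocks, so its correlation is also at most $\rho$, however slowly the chain mixes (Lemma 2). The two correlations then multiply (Lemma 3).

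For large $M$ and fixed $\rho<1/2$, GFQI thus lowers the worst-case loss from about $M\rho/\{4(1-\rho)\}$ to about $M\rho^2$. For a sense of scale, Hu et al. (2025) fit shared variance fractions of $0.07$ and $0.09$ to their intern data. At $\rho=0.09$, we have $\kappa_G\approx1.07$ for $M=10$ and $\kappa_G\approx1.40$ for $M=50$.

**Remark (Choice of model).** With tabular features, $\mathcal P$ contains all clustered MDPs, and Bellman completeness is automatic. With other features, a competitor could also exploit reward linearity and completeness. We exclude this because it gives unbounded gains even for independent subjects, as the following example shows.

Take one action, uniformly drawn states $(s_1,s_2)\in\{\pm1\}\times\{0,1\}$, features $(1,s_1)$ and $R=S_1+\gamma S_2S_1'$. The TD errors are nondegenerate. The two extra restrictions say that the conditional means of $R$ and $S_1'$ depend on $s_1$ alone. Averaging $R$ where $s_2=0$, and $R-\gamma S_1'$ where $s_2=1$, recovers both means without error.

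### 5.3 Competitors that exploit the shocks

The model $\mathcal P$ leaves the dependence unrestricted. One could hope to gain much more by assuming shared shocks, or by measuring them. The next theorem limits this gain.

**Theorem 3.**

1. ***Limit on improvement:*** *Suppose Assumptions 1–3 hold and every shock is recorded. Then (5) holds with right-hand side $\operatorname{tr}(G\Sigma_G)/\kappa_S$, for a family of shared-shock models in $\mathcal P$.*

2. ***Sharpness:*** *Let $M\ge3$, $\rho\in(0,1)$ and $1<\kappa<\kappa_S$. There are an instance satisfying Assumptions 1–3 and an estimator of $\beta_2^*$ with the following properties. The estimator does not observe the shocks, is regular along shared-shock local alternatives, and has asymptotic variance below $(\Sigma_G)_{22}/\kappa$.*

## 6 An Extremal Example

Fix $\tau\in[0,\rho]$, an integer $D\geq1$ and $\theta>0$. A state is a pair $(U,W)$ of vectors in $\{\pm1\}^D$. Actions are fair random signs. The shock is a pair $(e^U,e^W)$ of independent uniform sign vectors. Subject $j$ evolves by
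$$
U_j'=e^U\odot\xi_j,\qquad W_j'=e^W\odot\eta_j,\qquad R_j=A_j\Big(\theta+\frac{U_j^\top W_j'}{\sqrt D}\Big).
$$
Here $\odot$ is the entrywise product. The entries of the $\xi_j$ and $\eta_j$ are independent signs with means $\sqrt\tau$ and $\sqrt\rho$, respectively.

We use the features $\phi=(1,a)^\top$. The mean reward is $\theta a$, the feature span is closed under the Bellman operator, and $Q^*=\gamma\theta/(1-\gamma)+\theta a$. Hence $\beta_2^*=\theta$ determines the optimal policy.

GFQI uses only the projection $U_j^\top W_j'$ of the next state. The following estimator uses the whole vector. Let $\widetilde U_j=\sum_l(C_\rho^{-1})_{jl}U_l/\omega(\tau)$, and let $\overline W(x)$ be the sample mean of $W'$ over transitions from $x$. Set
$$
\widehat\theta=\frac1{NM}\sum_{(\mathbf X,\mathbf Y)}\sum_j\Big[A_jR_j+\frac{(\widetilde U_j-U_j)^\top\{W_j'-\overline W(X_j)\}}{\sqrt D}\Big].
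$$

**Proposition 1.** *The example satisfies Assumptions 1–3.*

1. ***Variance:*** *As $D\to\infty$, $(\Sigma_G)_{22}\to\lambda(\tau)$. For every $D$, the estimator $\widehat\theta$ has asymptotic variance $1/\omega(\tau)\ge(\Sigma_*)_{22}$.*

2. ***Regret:*** *Let $\theta=h/\sqrt{NM}$ with $h>0$. For GFQI and for $\widehat\theta$, the expected regret of the greedy policy satisfies*
$$
\sqrt{NM}\cdot\mathrm{Regret}\to\frac{2h}{1-\gamma}\,\mathbb P\{\mathcal N(0,s^2)>h\},
$$
*where $s^2$ is the estimator's asymptotic variance. Maximize each limit over $h$. The ratio of the two maxima tends to $\sqrt{k(\tau)}$ as $D\to\infty$.*

At $\tau=\rho$, the two variances are $1+(M-1)\rho^2$ and $1$. Thus $\widehat\theta$ performs as if the subjects were independent. GFQI needs $1+(M-1)\rho^2$ times as much data to match its variance or its worst-case limiting regret.

Hu et al. (2025) express the leading regret as a trace of the covariance against a Hessian, and Theorems 2 and 3 bound every such trace. However, this Hessian vanishes in a finite MDP with a fixed action gap. For that reason Proposition 1 compares regrets near a tie, following Hirano and Porter (2009).

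## References

Bickel, P. J., Ritov, Y., and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure P with known marginal distributions. *Annals of Statistics*, 19.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34.

Cheng, G., Zhou, L., and Huang, J. Z. (2014). Efficient semiparametric estimation in generalized partially linear additive models for longitudinal/clustered data. arXiv:1402.0743.

Hirano, K. and Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica*, 77.

Hu, L., Wang, J., Wu, Z., and Shi, C. (2025). Generalized fitted Q-iteration with clustered data. *Stat*, 14:e70112.

Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *Journal of Machine Learning Research*, 21.

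Li, X., Yang, W., Liang, J., Zhang, Z., and Jordan, M. I. (2023). A statistical analysis of Polyak–Ruppert averaged Q-learning. *AISTATS*.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, 73.

Lu, N., Lee, E., Ao, R., Simchi-Levi, D., and Lu, J. (2026). Optimal value inference for reinforcement learning. arXiv:2609.09981.

Mancl, L. A. and Leroux, B. G. (1996). Efficiency of regression estimates for clustered data. *Biometrics*, 52.

Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach. *Journal of Multivariate Analysis*, 95.

Pepe, M. S. and Anderson, G. L. (1994). A cautionary note on inference for marginal regression models with longitudinal data and general correlated response data. *Communications in Statistics – Simulation and Computation*, 23.

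Scott, A. J. and Holt, D. (1982). The effect of two-stage sampling on ordinary least squares methods. *Journal of the American Statistical Association*, 77.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Ueno, T., Maeda, S., Kawanabe, M., and Ishii, S. (2011). Generalized TD learning. *Journal of Machine Learning Research*, 12.

van der Laan, L., Hubbard, D., Tran, A., Kallus, N., and Bibaut, A. (2025). Semiparametric double reinforcement learning with applications to long-term causal inference. arXiv:2501.06926.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Watson, G. S. (1955). Serial correlation in regression analysis. I. *Biometrika*, 42.

Xie, C., Yang, W., and Zhang, Z. (2023). Semiparametrically efficient off-policy evaluation in linear Markov decision processes. *ICML*.

Zellner, A. (1962). An efficient method of estimating seemingly unrelated regressions and tests for aggregation bias. *Journal of the American Statistical Association*, 57.

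## Appendix A: Proofs

### A.1 Assumptions and preliminaries

**Assumption 1 (Identifiability).** The features are linearly independent and $Q^*=\phi^\top\beta^*$. The optimal action is unique at each state, and $\sigma^2(x)>0$ for all $x$.

**Assumption 2 (Sampling).** Actions are drawn independently from $\pi_b$. The chain $\mathbf X_t$ has a single recurrent class, which is aperiodic, and starts from its stationary law. Moreover, $\mu(x)>0$ for all $x$.

**Assumption 3 (Shocks).** The true kernel has shared shocks satisfying (1).

The stationary law is unique and the kernel is symmetric in the subjects, so $\boldsymbol\mu$ is exchangeable.

Let $\mathbb H$ be the space of arrays, modulo null sets, with inner product
$$
\langle u,u'\rangle=M^{-1}\sum_j\mathbb E[u_j(\mathbf X,Y_j)u_j'(\mathbf X,Y_j)].
$$
Let $\mathbb H_0$ be the subspace of arrays $u_j=g(x_j,y)$, identified with the functions $g$. Then $\Pi$ is the orthogonal projection onto $\mathbb H_0$.

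Define $(\Omega u)_j(\mathbf x,y)=\mathbb E[u_+\mid\mathbf X=\mathbf x,Y_j=y]$, so that $\langle u,\Omega u'\rangle=M^{-1}\mathbb E[u_+u'_+]$. Call $\ell_j(\mathbf x,e)=\sum_yP_e(y\mid x_j)u_j(\mathbf x,y)$ the *loading* of $u_j$. Conditional independence given the shock yields
$$
\mathbb E[u_+^2\mid\mathbf x]=\sum_j\mathbb E[u_j^2\mid\mathbf x]+\sum_{j\ne l}\mathbb E_e[\ell_j\ell_l].\tag{6}
$$
By (1), $\mathbb E_e\ell_j^2\le\rho\,\mathbb E[u_j^2\mid\mathbf x]$. Also $-\sum_j\ell_j^2\le\sum_{j\ne l}\ell_j\ell_l\le(M-1)\sum_j\ell_j^2$. Therefore
$$
(1-\rho)I\preceq\Omega\preceq\{1+(M-1)\rho\}I.\tag{7}
$$
The operator $\Omega$ acts separately on each configuration $\mathbf x$. The bounds (7) hold for every block, including configurations that are never visited.

Let $P^{\pi^*}$ be the state-action transition matrix under $\pi^*$. Since $\phi^*=(I-\gamma P^{\pi^*})\phi$, the coordinates of $\phi^*$ are linearly independent. Define
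$$
\mathbb T=\{h\in\mathbb H_0:\ \mathbb E[h\delta\mid X=\cdot\,]=\phi^*(\cdot)^\top b\ \text{ for some }b\in\mathbb R^d\},
$$
and write $\dot\beta(h)$ for this unique $b$. The map $\dot\beta$ is onto, as the choice $h=\phi^{*\top}b\,\delta/\sigma^2$ shows.

**Lemma 1.** *An array $u$ is feasible for (2) if and only if $\langle u,h\rangle=v^\top\dot\beta(h)$ for all $h\in\mathbb T$. The minimizer is linear in $v$, and*
$$
v^\top\Sigma_*v=\max_{0\ne h\in\mathbb T}\frac{\{v^\top\dot\beta(h)\}^2}{\langle h,\Omega^{-1}h\rangle}.\tag{8}
$$

*Proof.* If $\Pi u=w\delta$, then $\langle u,h\rangle=\langle\Pi u,h\rangle=\mathbb E[w\phi^*]^\top\dot\beta(h)$. This gives one direction.

Conversely, the stated identity makes $\Pi u$ orthogonal to every $h\in\mathbb H_0$ with $\mathbb E[h\delta\mid X]=0$. Hence $\Pi u=w\delta$ for some $w$. Since $\dot\beta$ is onto, $\mathbb E[w\phi^*]=v$.

For feasible $u$, Cauchy–Schwarz gives $\{v^\top\dot\beta(h)\}^2\le\langle u,\Omega u\rangle\langle h,\Omega^{-1}h\rangle$. Let $h_v\in\mathbb T$ represent the functional $v^\top\dot\beta$ in the inner product $\langle\cdot,\Omega^{-1}\cdot\rangle$. Then $u=\Omega^{-1}h_v$ is feasible, and equality holds at $h=h_v$. ∎

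### A.2 Proof of Theorem 1

**Lower bound.** We first perturb the marginal kernel while keeping $Q^*$ exactly linear. Put $\varphi(x,y)=\phi(x)-\gamma\phi(s',\pi^*(s'))$. For small $h\in\mathbb T$ and $b=\dot\beta(h)$, define
$$
\widetilde h=h+\frac{\mathbb E[h\,\varphi^\top b\mid x]}{\mathbb E[\delta(\delta-\varphi^\top b)\mid x]}\,\delta=h+O(\|h\|^2),\qquad P_h=P\,(1+\widetilde h).
$$
Direct expansion gives $\mathbb E[(1+\widetilde h)(\delta-\varphi^\top b)\mid x]=0$. For small $b$, the greedy policy of $\beta^*+b$ is still $\pi^*$. Hence $\phi^\top(\beta^*+b)$ solves the Bellman optimality equation of $P_h$.

Next we lift the perturbation to the cluster by setting
$$
q_h=q\,\{1+(\Omega^{-1}\widetilde h)_+\}.
$$
For small $h$ this is a probability kernel. By the definition of $\Omega$, its $j$th marginal is $P\{1+(\Omega\Omega^{-1}\widetilde h)_j\}=P_h(\cdot\mid x_j)$. Thus $q_h\in\mathcal P$, with parameter $\beta^*+\dot\beta(h)$.

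Keep the initial law fixed. The log likelihood ratio of $q_{h/\sqrt{NM}}$ to $q$ is
$$
(NM)^{-1/2}\sum(\Omega^{-1}h)_+-\tfrac12\langle h,\Omega^{-1}h\rangle+o_p(1).
$$
The summands are bounded martingale differences, and empirical frequencies converge by Assumption 2. The martingale central limit theorem therefore gives local asymptotic normality, with information $\langle h,\Omega^{-1}h\rangle$.

We now apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). For a locally asymptotically normal family with information matrix $\mathcal I$ and parameter derivative $\dot\beta$, it bounds the left side of (5) below by $\operatorname{tr}(G\dot\beta\,\mathcal I^{-1}\dot\beta^\top)$. By (8), $\dot\beta\,\mathcal I^{-1}\dot\beta^\top=\Sigma_*$.

**Attainment.** Work under a local alternative with marginal $P_N$ and parameter $\beta_N=\beta^*+O(N^{-1/2})$. Its likelihood ratio has second moment at most $\{1+O(1/N)\}^N$, so convergence in probability transfers from $q$. In particular, empirical frequencies converge to those of $q$, and the empirical supports are correct with probability tending to one. A martingale variance bound gives $\widehat P-P_N=O_p(N^{-1/2})$.

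The empirical Bellman operator is a $\gamma$-contraction, and $\widetilde\beta$ minimizes its residual. Hence
$$
(1-\gamma)\|\phi^\top(\widetilde\beta-\beta_N)\|_\infty\le2\max_x\Big|\sum_y\widehat P(y\mid x)\delta(x,y;\beta_N)\Big|=O_p(N^{-1/2}).
$$

In Step 2, regard functions of $y$ modulo constants, and write the objective as $M^{-1}\mathbb E\operatorname{Var}(u_+\mid\mathbf X)$. Then (2) is a quadratic program in $(u,w)$ whose coefficients are continuous in $(\boldsymbol\mu,P,q,\beta^*)$ near the truth. Its constraints have full row rank. By (7) and $\sigma^2>0$, its objective is positive definite on their null space. The solution is therefore continuous in the coefficients, so $(\widehat w,\widehat c)\to(w,c)$ in probability.

Replacing $\widehat P$ by $P_N$ in (3) changes the estimator by
$$
\sum_{x,y}(\widehat P-P_N)(y\mid x)\cdot\frac1{NM}\sum_{(\mathbf X,\mathbf Y)}\sum_j1\{X_j=x\}\,\widehat c_j(\mathbf X,y).\tag{9}
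$$
The second factor tends to $\mu(x)(\Pi c)(x,y)=0$, so (9) is $o_p(N^{-1/2})$.

With probability tending to one, $\delta(\cdot\,;\widetilde\beta)=\delta(\cdot\,;\beta_N)-\varphi^\top(\widetilde\beta-\beta_N)$. The sample mean of $\widehat w\varphi^\top$ tends to $\mathbb E[w\phi^{*\top}]=I$, so the error of $\widetilde\beta$ cancels to first order.

The remaining terms are linear in the finite vector $(\widehat w,\widehat c)$, with martingale averages of order $N^{-1/2}$ as coefficients. We may thus replace $(\widehat w,\widehat c)$ by $(w,c)$. The martingale central limit theorem now gives the limit $\mathcal N(0,\Sigma_*)$. ∎

### A.3 Proof of Theorem 2, part 1

Define $B$ on $L^2(\mu)$ by $\langle f,Bf'\rangle_\mu=\mathbb E[f(X_1)f'(X_2)]$. It is self-adjoint by exchangeability, and $B1=1$.

**Lemma 2 (The states inherit the correlation bound).** *On mean-zero functions, all eigenvalues of $B$ are at most $\rho$.*

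*Proof.* Let $K$ be the transition matrix of one subject's state-action chain, and let $f$ have mean zero. For any $t$,
$$
f(X_{j,t})=K^tf(X_{j,0})+\sum_{i=1}^t\Delta_{j,i},\qquad\Delta_{j,i}=K^{t-i}f(X_{j,i})-K^{t-i+1}f(X_{j,i-1}).
$$
The $\Delta_{j,i}$ are martingale differences for the filtration of the whole cluster.

Given $\mathbf X_{i-1}$ and the shock of that transition, $\Delta_{1,i}$ and $\Delta_{2,i}$ are independent. Denote their conditional means by $m_{1,i}$ and $m_{2,i}$. Apply (1) to $y\mapsto\sum_a\pi_b(a\mid s')K^{t-i}f(s',a)$. Averaging over the action cannot increase variance, so $\mathbb Em_{j,i}^2\le\rho\,\mathbb E\Delta_{j,i}^2$.

By Cauchy–Schwarz, $\mathbb E[\Delta_{1,i}\Delta_{2,i}]=\mathbb E[m_{1,i}m_{2,i}]\le\rho\,\mathbb E\Delta_{1,i}^2$. Increments at different times are orthogonal, so
$$
\langle f,Bf\rangle_\mu\le\|K^tf\|_\mu^2+\rho\sum_i\mathbb E\Delta_{1,i}^2\le\|K^tf\|_\mu^2+\rho\|f\|_\mu^2.
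$$
Finally, $K^tf\to0$ as $t\to\infty$, by Assumption 2. ∎

**Lemma 3 (The cost of averaging out the other subjects).** *Every array $u$ satisfies*
$$
\langle\Pi u,\Omega\Pi u\rangle\le\kappa_G\langle u,\Omega u\rangle.
$$

*Proof.* For a function $g$ of $y$ that is centered under $P(\cdot\mid x)$, put
$$
F_x(g)=\mathbb E[g(Y)^2\mid x]-\rho^{-1}\mathbb E_e\Big(\sum_yP_e(y\mid x)g(y)\Big)^2.
$$
By (1), this quadratic form is nonnegative, and hence convex. With $\boldsymbol\ell=(\ell_1,\dots,\ell_M)^\top$, identity (6) becomes
$$
\langle u,\Omega u\rangle=\frac1M\sum_j\mathbb E\,F_{X_j}\big(u_j(\mathbf X,\cdot)\big)+\frac1{\rho M}\mathbb E[\boldsymbol\ell^\top C_\rho\boldsymbol\ell].\tag{10}
$$
By Jensen's inequality, replacing $u$ by $\Pi u$ does not increase the first term.

For the second term, fix the shock $e$. The loading of $\Pi u$ is $f(x)=M^{-1}\sum_j\mathbb E[\ell_j(\mathbf X,e)\mid X_j=x]$. For any $z\in L^2(\mu)$, the vector $\mathbf z=(z(X_j))_j$ satisfies
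$$
\frac{\mathbb E[\mathbf z^\top\boldsymbol\ell]}M=\langle z,f\rangle_\mu,\qquad\frac{\mathbb E[\mathbf z^\top C_\rho\mathbf z]}M=\langle z,\lambda(B)z\rangle_\mu,\qquad\frac{\mathbb E[\mathbf z^\top C_\rho^{-1}\mathbf z]}M=\langle z,\omega(B)z\rangle_\mu.
$$
Since $\omega(t)>0$ for $t\le1$, we may choose $z=\omega(B)^{-1}f$. The inequality $\boldsymbol\ell^\top C_\rho\boldsymbol\ell\ge2\mathbf z^\top\boldsymbol\ell-\mathbf z^\top C_\rho^{-1}\mathbf z$ then gives
$$
M^{-1}\mathbb E[\boldsymbol\ell^\top C_\rho\boldsymbol\ell]\ge\langle f,\omega(B)^{-1}f\rangle_\mu.
$$
The corresponding quantity for $\Pi u$ equals $\langle f,\lambda(B)f\rangle_\mu$.

By Lemma 2, each eigenvalue $t$ of $B$ either equals $1$ or is at most $\rho$. In the first case $k(t)=1$, and in the second $k(t)\le\kappa_G$. Hence $\lambda(B)\preceq\kappa_G\,\omega(B)^{-1}$. Averaging over $e$, the second term of (10) grows by a factor of at most $\kappa_G$. The first term is nonnegative and $\kappa_G\ge1$, so the lemma follows. ∎

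We can now prove part 1. The ordering $\Sigma_*\preceq\Sigma_G\preceq\Sigma_A$ holds because the classes of arrays in Section 4 are nested.

Let $u$ solve (2). Then $\Pi u=w\delta$ is feasible and has the form allowed to GFQI. By Lemma 3,
$$
v^\top\Sigma_Gv\le\langle\Pi u,\Omega\Pi u\rangle\le\kappa_G\,v^\top\Sigma_*v.
$$

The AGTD array $g$ belongs to $\mathbb T$, and $v^\top\dot\beta(g)=\|g\|^2$. By (8), $v^\top\Sigma_*v\ge\|g\|^4/\langle g,\Omega^{-1}g\rangle$. For an operator with spectrum in $[l_1,l_2]\subset(0,\infty)$, the Kantorovich inequality states that
$$
\langle g,\Omega g\rangle\langle g,\Omega^{-1}g\rangle\le\frac{(l_1+l_2)^2}{4l_1l_2}\|g\|^4.
$$
With the interval in (7), this constant is $\kappa_A$. Hence $v^\top\Sigma_Av=\langle g,\Omega g\rangle\le\kappa_A\,v^\top\Sigma_*v$. ∎

### A.4 Proofs of Proposition 1 and Theorem 2, part 2

**Assumptions.** The configurations are independent over time and have full support. The TD error is $\delta=A\,U^\top W'/\sqrt D$, so $\sigma^2=1$. The action gap is $2\theta$.

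Given $x$, the outcome is a function of the uniformly distributed pair $(U',W')$. The monomials $\prod_{i\in I_1}U_i'\prod_{i\in I_2}W_i'$ form an orthonormal basis. Given the shock, such a monomial has mean $\tau^{|I_1|/2}\rho^{|I_2|/2}$ times the same monomial in $(e^U,e^W)$. Since $\tau\le\rho$, (1) holds.

**Variance of GFQI.** We have $V=\operatorname{diag}(\mathbf A)V_0\operatorname{diag}(\mathbf A)$, where
$$
V_0=(1-\rho)I+\rho\,(U_j^\top U_l/D)_{j,l}.
$$
Moreover, $\delta(\cdot\,;\beta)=R-m-\beta_2A$ with $m=(1-\gamma)\beta_1-\gamma|\beta_2|$. For either greedy action, the coordinates of $\phi^*$ span the same space as $(1,a)$. The GFQI estimate of $\theta$ is therefore the generalized least squares slope of $R$ on $(1,A)$.

The off-diagonal information is $\mathbb E[\mathbf 1^\top V^{-1}\mathbf A]=\mathbb E[\mathbf A^\top V_0^{-1}\mathbf 1]=0$. Thus
$$
(\Sigma_G)_{22}=M/\mathbb E[\mathbf 1^\top V_0^{-1}\mathbf 1].\tag{11}
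$$
As $D\to\infty$, $V_0\to C_{\rho\tau}$ in probability, while $\|V_0^{-1}\|\le(1-\rho)^{-1}$. By bounded convergence, (11) tends to $1+(M-1)\rho\tau=\lambda(\tau)$.

**Variance of $\widehat\theta$.** For $l\ne j$ we have $\mathbb E[U_l\mid X_j]=\tau U_j$. Consequently,
$$
\mathbb E[\widetilde U_j\mid X_j]=(C_\rho^{-1}C_\tau)_{jj}\,U_j/\omega(\tau)=U_j.
$$
The array $u_j=\widetilde U_j^\top W'/\sqrt D$ thus has $\Pi u=a\delta$. Since $\mathbb E[A\phi^*]=(0,1)^\top$, it is feasible for $v=(0,1)^\top$.

As in (9), the terms involving $\overline W$ are $o_p(N^{-1/2})$. Hence $\widehat\theta-\theta=(NM)^{-1}\sum u_++o_p(N^{-1/2})$. Using $\mathbb E[W_j'W_l'^\top]=(C_\rho)_{jl}I$, we obtain
$$
\langle u,\Omega u\rangle=\frac{\operatorname{tr}(C_\rho\,C_\rho^{-1}C_\tau C_\rho^{-1})}{M\omega(\tau)^2}=\frac1{\omega(\tau)}.
$$

**Regret.** For both estimators, the law of the estimation error does not depend on $\theta$. The greedy policy loses $2\theta/(1-\gamma)$ if the estimate has the wrong sign, and nothing otherwise. Asymptotic normality gives the stated limit. Its maximum over $h$ is proportional to $s$, which proves Proposition 1.

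**Sharpness for GFQI.** Take $\tau=\min\{\rho,\tau_M\}$ and let $D\to\infty$. By Proposition 1, $\liminf(\Sigma_G)_{22}/(\Sigma_*)_{22}\ge k(\tau)=\kappa_G$. Now replace the feature $a$ by $\epsilon a$. This multiplies the second coordinate of each estimator by $1/\epsilon$. As $\epsilon\to0$, the ratio of traces therefore tends to the ratio of the $(2,2)$ entries.

**Sharpness for AGTD.** Modify the example by taking $D=1$ and $\tau=\tau_M$, and freezing $e^U=1$. Then $U'$ is independent of the shock and of $W'$, so (1) holds even if $\tau_M>\rho$. We still have $\mathbb E[U_jU_l]=\tau_M$ for $j\neq l$, and now $V_0=\operatorname{diag}(\mathbf U)C_\rho\operatorname{diag}(\mathbf U)$.

By (11), $(\Sigma_*)_{22}\le(\Sigma_G)_{22}=1/\omega(\tau_M)$. AGTD is ordinary least squares here, so $(\Sigma_A)_{22}=M^{-1}\mathbb E[\mathbf 1^\top V_0\mathbf 1]=\lambda(\tau_M)$. The ratio is at least $k(\tau_M)=\kappa_A$. Rescaling the feature as above completes the proof. ∎

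### A.5 Proof of Theorem 3

**Part 1.** For $g\in\mathbb H_0$, let $f(x,e)$ be its loading and let $\bar f(e)=\sum_x\mu(x)f(x,e)$. Define a self-adjoint operator $\Gamma$ on $\mathbb H_0$ by
$$
\langle g,\Gamma g\rangle=M\,\mathbb E\bar f^2+\mathbb E(g-f)^2.
$$
Put $m_0=\mathbb E\bar f^2$ and $m_1=\mathbb E(f-\bar f)^2$. By (1), $m_0+m_1\le\rho\|g\|^2$. Together with (6) and Lemma 2, this gives
$$
\begin{aligned}
\langle g,\Gamma g\rangle&=\|g\|^2-m_1+(M-1)m_0\ \ge\ (1-\rho)\|g\|^2+(M-1)m_0,\\
\langle g,\Omega g\rangle&\le\|g\|^2+(M-1)(m_0+\rho m_1)\ \le\ \{1+(M-1)\rho^2\}\|g\|^2+(M-1)m_0.
\end{aligned}
$$
Hence $\Gamma$ is invertible and $\langle g,\Omega g\rangle\le\kappa_S\langle g,\Gamma g\rangle$.

For small $g$, perturb $\nu$ to $\nu(1+M\bar f)$ and $P_e$ to $P_e(1+g-f)$. The new marginal kernel is $P\{1+\Gamma g+O(\|g\|^2)\}$. To see this, take any $g'\in\mathbb H_0$ with loading $f'$ and note that
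$$
\mathbb E[g'(M\bar f+g-f)]=M\,\mathbb E[\bar f'\bar f]+\mathbb E[(g'-f')(g-f)]=\langle g',\Gamma g\rangle.
$$
By the inverse function theorem, for small $h\in\mathbb T$ there is a smooth choice $g=\Gamma^{-1}h+O(\|h\|^2)$ whose marginal is exactly the kernel $P_h$ of Section A.2. This defines a shared-shock family in $\mathcal P$.

With recorded shocks, the score of one cluster transition in direction $h$ is $M\bar f(e)+\sum_j\{g(X_j,Y_j)-f(X_j,e)\}$, where $g=\Gamma^{-1}h$. Its variance is $M\langle h,\Gamma^{-1}h\rangle$. As in Section A.2, (5) holds with a matrix $\Sigma_{\rm rec}$ given by (8) with $\Gamma$ in place of $\Omega$. The proof of Lemma 1, applied on $\mathbb H_0$, yields
$$
v^\top\Sigma_{\rm rec}v=\min_{g\in\mathbb H_0\text{ feasible}}\langle g,\Gamma g\rangle\ \ge\ \kappa_S^{-1}\min_{g\in\mathbb H_0\text{ feasible}}\langle g,\Omega g\rangle\ \ge\ \kappa_S^{-1}v^\top\Sigma_Gv.
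$$

**Part 2.** We extend the example of Section 6, with $\tau=\rho$, so that two subjects together reveal $e^W$ with high probability while (1) is preserved. The device is the secret sharing scheme of Shamir (1979).

*Construction.* Let $\mathbb F$ be the field with $2^L$ elements, where $L>D$. The shock is now $(e^U,\alpha_0,\alpha_1)$, with $\alpha_0,\alpha_1$ uniform on $\mathbb F$ and all three independent. The vector $e^W$ consists of the first $D$ bits of $\alpha_0$, read as signs. Append to the next state of subject $j$ the share
$$
Z_j'=(\zeta_j,\ \alpha_0+\alpha_1\zeta_j),
$$
where the $\zeta_j$ are independent and uniform on $\mathbb F\setminus\{0\}$. Each share is uniform and independent of $(e^U,e^W,U_j',W_j')$. Assumptions 1 and 2 still hold, and $\Sigma_G$ is unchanged.

*Verification of (1).* Split a centered function of the next state as $f=f_0+f_1$, where $f_0=\mathbb E[f\mid U',W']$. The conditional means of $f_0$ and $f_1$ given the shock are orthogonal. Indeed, the first depends only on $(e^U,e^W)$, while $\mathbb E[f_1\mid e^U,e^W]=0$. Section A.4 shows that $f_0$ satisfies (1), so it remains to treat $f_1$.

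Fix $(e^U,e^W)$ and put $F(z)=\mathbb E[f_1(U',W',z)\mid e^U,e^W]$, which has mean zero in $z$. The conditional mean of $f_1$ given the shock is the average of $F$ over the line $\{(\zeta,\alpha_0+\alpha_1\zeta):\zeta\ne0\}$.

For uniform $(\alpha_0,\alpha_1)$, the points of this line are pairwise independent. The average then has second moment at most $\mathbb EF^2/(2^L-1)$. Conditioning on $e^W$ multiplies the density of $\alpha_0$ by at most $2^D$. By Jensen's inequality,
$$
\mathbb E\big(\mathbb E[f_1\mid\text{shock}]\big)^2\le\frac{2^D}{2^L-1}\,\mathbb Ef_1^2.
$$
For large $L$ this is at most $\rho\,\mathbb Ef_1^2$, which proves (1).

*The estimator.* For $j<l$, let $\widehat e_{jl}$ be the value of $e^W$ decoded from $Z_j'$ and $Z_l'$ if $\zeta_j\ne\zeta_l$, and zero otherwise. Put
$$
\chi=\frac{1+(M-1)\rho}{1+\rho},\qquad c_{jl}=\frac{\sum_iU_i-\chi(U_j+U_l)}{(M-1)(M/2-\chi)}.
$$
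The denominator is nonzero for $M\ge3$, because $M/2-\chi=(M-2)(1-\rho)/\{2(1+\rho)\}$. These weights satisfy
$$
\sum_{j<l}c_{jl}=\sum_iU_i,\qquad\mathbb E[c_{jl}\mid X_j,X_l]=0.\tag{12}
$$
The first identity follows by summation. For the second, note that $\mathbf U$ is independent of $(\mathbf W,\mathbf Z,\mathbf A)$ and that its $D$ coordinates are independent. In each coordinate, $\mathbb E[\sum_iU_i\mid U_j,U_l]$ is an odd symmetric function of two signs, hence a multiple of their sum. Taking the covariance with $U_j$ identifies the multiple as $\chi$.

Let $\bar e_{jl}(x,x')$ be the sample mean of $\widehat e_{jl}$ over transitions with $(X_j,X_l)=(x,x')$. Define
$$
\check\theta=\frac1{NM}\sum_{(\mathbf X,\mathbf Y)}\Big[\sum_jA_jR_j-\sqrt{\rho/D}\,\sum_{j<l}c_{jl}^\top\{\widehat e_{jl}-\bar e_{jl}(X_j,X_l)\}\Big].
$$

*Regularity.* Consider a shared-shock local alternative. Since $Q^*$ is linear in $(1,a)$, the mean reward has the form $m_N+\theta_Na$, where $\theta_N=\beta_2^*(q_N)$ and $m_N=O(N^{-1/2})$. The contribution of $m_N$ to $\check\theta$ is $m_N$ times the average action, which is $o_p(N^{-1/2})$.

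In every shared-shock model, $\mathbb E[\widehat e_{jl}\mid\mathbf X]$ depends only on $(X_j,X_l)$. The sample mean $\bar e_{jl}$ estimates it with error $O_p(N^{-1/2})$. By (12) and the argument for (9), replacing $\bar e_{jl}$ by this conditional mean costs $o_p(N^{-1/2})$.

After this replacement, $\check\theta-\theta_N$ is a martingale average up to $o_p(N^{-1/2})$. Under the true model the conditional mean of $\widehat e_{jl}$ is zero. Hence $\check\theta$ is regular along these alternatives, with variance
$$
\frac1{MD}\,\mathbb E\Big(\sum_jU_j^\top W_j'-\sqrt\rho\sum_{j<l}c_{jl}^\top\widehat e_{jl}\Big)^2.
$$

*The limit.* Fix $D$ and let $L\to\infty$. Then all $\widehat e_{jl}$ equal $e^W$ with probability tending to one. By (12) and bounded convergence, the variance tends to
$$
\frac1{MD}\,\mathbb E\Big(\sum_jU_j^\top(W_j'-\sqrt\rho\,e^W)\Big)^2=1-\rho.
$$
On the other hand, $(\Sigma_G)_{22}\to1+(M-1)\rho^2$ as $D\to\infty$. Choosing first $D$ and then $L$ large makes the ratio exceed any given $\kappa<\kappa_S$. ∎
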